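\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\mathbb{L}_2(\pi)}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\begin{center}
{\Large A necessary and sufficient condition for asymptotic normality\\[3pt]
of kernel density estimators for reversible Markov chains}

\bigskip Claude. Autonomous unpublished manuscript

\bigskip\bigskip\textbf{Abstract}
\end{center}

For a stationary ergodic reversible Markov chain with locally regular
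transitions, we find exactly the bandwidths $b_n$ for which the kernel density
estimator satisfies the usual central limit theorem. The criterion is that the
covariances of one fixed function of the chain, summed up to lag
$\sqrt{n/b_n}$, are $o(1/b_n)$. When it fails, stable limits can occur. The
proofs rest on an expansion of the Laplace transform for triangular arrays of
functions of the chain.

\section{Introduction and main results}

For independent observations, the kernel density estimator of Rosenblatt (1956)
is asymptotically normal as soon as its bandwidth satisfies $b_n\to0$ and
$nb_n\to\infty$ (Parzen, 1962). For stationary sequences one usually adds a
rate for some dependence coefficient and assumptions on the joint densities of
all pairs. Under strong mixing the standard rate is $\sum k\alpha_k<\infty$
(Bosq et al., 1999; El Machkouri, 2011, for all bandwidths; see also Dedecker
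and Merlev\`ede, 2002). Under $\theta$-weak dependence it is $O(k^{-a})$ with
$a>3$ (Coulon-Prieur and Doukhan, 2000; Bardet et al., 2008). For Harris
recurrent Markov chains, regeneration has been used in place of mixing
(Yakowitz, 1989; Athreya and Atuncar, 1998; Karlsen and Tj{\o}stheim, 2001).
These papers give sufficient conditions.

The work closest to ours is Longla, Peligrad and Sang (2015). They observed
that for a reversible chain it is enough to control one joint density, that of
$(X_0,X_2)$, and only locally. They obtained the central limit theorem (CLT)
when $nb_n^4\to\infty$ and a covariance coefficient decays faster than $k^{-4}$.
Under a weaker local assumption, we replace these two requirements by a single
condition which is both necessary and sufficient.

Throughout, $(X_k)_{k\in\mathbb Z}$ is a real stationary Markov chain with
transition kernel $Q$ and marginal law $\pi(dx)=f(x)dx$. It is reversible, that
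is, $Q$ is self-adjoint on $\Lt$. It is ergodic if the only solutions of $Qg=g$
in $\Lt$ are the constants. We fix distinct points $x_1,\dots,x_m$ at which $f$
is continuous and positive, and study
\[
\hat f_n(x)=\frac1{nb_n}\sum_{k=1}^nK\Big(\frac{x-X_k}{b_n}\Big).
\]
We always assume Parzen's conditions: $K$ is a bounded integrable Borel
function, possibly of varying sign, and
\begin{equation}\label{parzen}
\int K(u)du=1,\qquad \lim_{|u|\to\infty}uK(u)=0,\qquad b_n\to0,\qquad nb_n\to\infty .
\end{equation}

The dependence coefficients we refer to are defined from
$H_k(u,v)=\cov(\one_{\{X_0>u\}},\one_{\{X_k>v\}})$ by
\[
\eta_k=\iint|H_k(u,v)|\,du\,dv,\qquad \bar\alpha_k=2\sup_{u,v}|H_k(u,v)| .
\]
The strong mixing coefficient is
$\alpha_k=\sup_{A,B}|\cov(\one_A(X_0),\one_B(X_k))|\ge\bar\alpha_k/2$.
Theorem 1 of Longla et al. (2015) assumes
\begin{equation}\label{lps}
\eta_k\le\frac1{k^4l(k)}\qquad\text{and}\qquad nb_n^4\to\infty,
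\end{equation}
where $l$ is slowly varying and increases to infinity. Their kernel is a
symmetric unimodal density with bounded derivative and $u^2K(u)\to0$, and the
density of $(X_0,X_2)$ is locally bounded around every $(x_i,x_j)$. In particular,
\begin{equation}\label{f2}
(X_0,X_2)\text{ has a bounded density on a neighborhood of }(x_j,x_j),\quad 1\le j\le m .
\end{equation}
We use the following weaker assumption, which also lets the chain stay where it is.

\medskip\noindent\textbf{Condition A.} There are an open set $U$ containing
$x_1,\dots,x_m$, a Borel function $r\ge0$ and a nonnegative kernel $Q_0$ such
that $Q(x,\cdot)=r(x)\delta_x+Q_0(x,\cdot)$ and:

(A1) $r$ vanishes outside $U$, is continuous at each $x_j$, and $\sup r<1$;

(A2) $\omega(\delta):=\sup_{\pi(A)\le\delta}\|\one_U\,Q_0(\cdot,A)\|_{\mathbb L_\infty(\pi)}\to0$ as $\delta\to0$.

\medskip
Condition A concerns a single step taken from $U$. By Lemma \ref{suff} below,
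(\ref{f2}) implies Condition A with $r=0$. Set
\[
\gamma=\frac{1+r}{1-r},\qquad \tau=\min\{k\ge0:X_k\in U\},\qquad t_n=\sqrt{n/b_n}.
\]
Our main result is the following. In (\ref{clt}), a coordinate is defined to be
$0$ when $\hat f_n(x_j)\le0$.

\begin{theorem}\label{main}
Let $(X_k)$ be a stationary ergodic reversible Markov chain satisfying
Condition A. Let $\varphi$ be any bounded Borel function which vanishes outside
$U$ and has $\E\varphi(X_0)\ne0$. The following statements are equivalent:
\begin{gather}
\sqrt{nb_n}\left(\frac{\hat f_n(x_j)-\E\hat f_n(x_j)}
{(\gamma(x_j)\hat f_n(x_j)\int K^2(u)du)^{1/2}},\ 1\le j\le m\right)\Rightarrow N(0,I_m);\label{clt}\\
b_n\sum_{k=0}^{[t_n]}\cov(\varphi(X_0),\varphi(X_k))\to0;\label{covcond}\\
b_n\,\E\min(\tau,t_n)\to0.\label{taucond}
\end{gather}
\end{theorem}

Under (\ref{f2}) we have $\gamma=1$, and (\ref{clt}) is exactly the conclusion of
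Longla et al. (2015). In terms of their coefficients we obtain:

\begin{corollary}\label{coreta}
Let $(X_k)$ be a stationary reversible Markov chain satisfying (\ref{f2}), or
only Condition A. Then (\ref{clt}) holds provided
\begin{equation}\label{etacond}
b_n\sum_{k=1}^{[t_n]}\min(\eta_k,\bar\alpha_k)\to0 .
\end{equation}
In particular it holds in each of the following cases, in which $\eta_k$ may be
replaced by $\bar\alpha_k$ or $\alpha_k$:

(i) $\sum_k\eta_k<\infty$, with no restriction on $b_n$ beyond (\ref{parzen});

(ii) $\eta_k=O(1/k)$ and $b_n\log n\to0$;

(iii) $\eta_k=O(k^{-a})$ for some $0<a<1$, and $n^{1-a}b_n^{1+a}\to0$.
\end{corollary}

Thus (\ref{lps}) can be weakened to $\sum\eta_k<\infty$ and $nb_n\to\infty$.
Likewise, the rate $\sum k\alpha_k<\infty$ quoted above, which also appears in
Remark 3 of Longla et al. (2015), can be weakened for these chains to
$\sum\alpha_k<\infty$. Long range dependence is allowed too. For the usual
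bandwidth $b_n=n^{-1/5}$, it suffices that $\eta_k=O(k^{-a})$ with $a>2/3$. The
next result shows that the bandwidth ranges in (ii) and (iii) cannot be
enlarged. In particular, the exponent $2/3$ is optimal.

\begin{proposition}\label{sharp}
For each $0<a\le1$ there is a stationary ergodic reversible Markov chain with
uniform marginal on $(0,1)$ and $\eta_k\asymp\alpha_k\asymp k^{-a}$, with the
following properties. Every pair $(X_0,X_k)$, $k\ge1$, has a density, which is
at most $2$ on $(1/2,1)^2$. At any distinct points of $(1/2,1)$, the convergence
(\ref{clt}), with $\gamma=1$, holds if and only if (\ref{etacond}) does.
\end{proposition}

\begin{remark}\label{allb}
In the setting of Theorem \ref{main}, (\ref{clt}) holds for all bandwidths
satisfying (\ref{parzen}) if and only if $\E\tau<\infty$.
\end{remark}

The time scale $t_n$ has a simple meaning. A stay of length $t$ outside $U$
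lowers $\hat f_n(x_j)$ by about $f(x_j)t/n$, and this reaches the order
$(nb_n)^{-1/2}$ when $t=t_n$. Such stays affect all the points $x_j$ at once, as
the following limits show. Write
\[
Z_n=\sqrt{nb_n}\,\big(\hat f_n(x_j)-\E\hat f_n(x_j)\big)_{1\le j\le m},\qquad
\sigma_j^2=\gamma(x_j)f(x_j)\int K^2(u)du .
\]

\begin{theorem}\label{stable}
In the setting of Theorem \ref{main}, assume that $\PP(\tau>k)\sim ck^{-a}$ with
$c>0$ and $0<a<1$. Put $d_n=(n^{1-a}b_n^{1+a})^{1/(2+2a)}$. Let $\xi$ be the
stable variable of index $1+a$ with $\E e^{s\xi}=\exp(c\,\Gamma(1-a)s^{1+a})$ for
$s\ge0$, and let $\zeta_1,\dots,\zeta_m$ be i.i.d. standard normal variables
independent of $\xi$.

(i) If $d_n\to d\in[0,\infty)$, then
$Z_n\Rightarrow(\sigma_j\zeta_j+d\,f(x_j)\xi)_{1\le j\le m}$.

(ii) If $d_n\to\infty$, then
$n^{a/(1+a)}(\hat f_n(x_j)-\E\hat f_n(x_j))_{1\le j\le m}\Rightarrow(f(x_j)\xi)_{1\le j\le m}$.
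\end{theorem}

Several features of these results have precedents. The factor $\gamma$ was found
by Sk\"old and Roberts (2003) in the variance of the estimator for
Metropolis--Hastings chains. The case $\E\tau<\infty$ corresponds to excursion
lengths with a finite second moment, the classical setting for regenerative
limit theorems. Stable limits for occupation times go back to Feller (1949). A
dichotomy between small and large bandwidths is known for long memory linear
processes (Wu and Mielniczuk, 2002). A global uniform integrability assumption
on the transitions, where (A2) is a local one, was used by Lei (2006) for large
deviations of $\hat f_n$.

As for notation, $\Rightarrow$ is convergence in distribution and $[t]$ is the
integer part of $t$. We write $A\ll B$ if $A\le CB$ for a constant $C$, and
$A\asymp B$ if $A\ll B\ll A$. We put $\pi(g)=\int g\,d\pi$ and
$\ip gw=\pi(gw)$, and $\|\cdot\|_p$ is the norm of $\mathbb L_p(\pi)$.

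\section{Technical results}

We first verify Condition A in two situations.

\begin{lemma}\label{suff}
Condition (\ref{f2}) implies Condition A with $r=0$. Condition A also holds for
a Metropolis--Hastings chain with target $f$ and a bounded proposal density, if
the rejection probability is continuous and smaller than $1$ at each $x_j$.
\end{lemma}

\textbf{Proof.} Let $U$ be a union of small open intervals $U_j\ni x_j$ on which
$f$ is bounded away from $0$. Under (\ref{f2}), if $g\in\Lt$ vanishes outside
$U_j$, reversibility gives
\[
\|Qg\|_2^2=\E\, g(X_0)g(X_2)\ll\|g\|_1^2 .
\]
Hence $|\ip g{Q\one_A}|=|\ip{Qg}{\one_A}|\ll\|g\|_1\pi(A)^{1/2}$, and by duality
$\omega(\delta)\ll\delta^{1/2}$. For a Metropolis--Hastings chain with proposal
density $p$, let $r$ be the rejection probability on $U$ and $0$ elsewhere. Then
(A1) holds if the $U_j$ are small, and for $x\in U$ we have
$Q_0(x,dy)\le p(y,x)f(x)^{-1}\pi(dy)\ll\pi(dy)$. $\square$

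\bigskip
In the rest of this section the chain is ergodic and satisfies Condition A. Since
$\pi(U)>0$, we have $\tau<\infty$ a.s. The operator $Q_0=Q-r$ is self-adjoint. As
in Kipnis and Varadhan (1986), we use the Dirichlet form and, for $0<\lambda\le1$,
the associated inner product and norm:
\begin{gather*}
\cE(w)=\ip w{(I-Q)w}=\tfrac12\E(w(X_1)-w(X_0))^2,\\
B_\lambda(v,w)=\ip{(\lambda+I-Q)v}w,\qquad
N_\lambda(w)^2=B_\lambda(w,w)=\lambda\|w\|_2^2+\cE(w).
\end{gather*}
Clearly $\cE(|w|)\le\cE(w)\le2\|w\|_2^2$, and by the triangle inequality
\begin{equation}\label{kstep}
\E(w(X_k)-w(X_0))^2\le2k^2\cE(w).
\end{equation}
Let $D=\R\setminus U$, $\bar w=\pi(w\one_U)/\pi(U)$ and
$\cH=\{w\in\Lt:\bar w=0\}$.

The chain need not have a spectral gap, but it always satisfies a Poincar\'e
inequality on $U$. We shall combine this inequality with hitting times, as is
done in a different context by Cattiaux et al. (2013).

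\begin{lemma}\label{local}
The operator $\one_UQ_0$ is compact on $\Lt$. There is a constant $C_0$ such that
\begin{equation}\label{poinc}
\|\one_Uw\|_2^2\le C_0\,\cE(w),\qquad w\in\cH .
\end{equation}
For every $\varepsilon>0$ there is $M_\varepsilon$ such that, for all $w\in\cH$
and all $g\in\Lt$ vanishing outside $U$,
\begin{equation}\label{smooth}
|\ip g{Q_0w}|\le(M_\varepsilon\|g\|_1+\varepsilon\|g\|_2)\,\cE(w)^{1/2}.
\end{equation}
\end{lemma}

\textbf{Proof.} Take a countable algebra generating the Borel sets. For
$\pi$-almost every $x\in U$, the inequality $Q_0(x,A)\le\omega(\pi(A))$ holds for
all $A$ in this algebra. For such $x$, approximation in the measure
$\pi+Q_0(x,\cdot)$ gives $Q_0(x,A)\le\omega(\delta)$ for every Borel set with
$\pi(A)<\delta$. Therefore $\one_UQ_0$ has a density $q(x,y)$ with respect to
$\pi(dy)$, which can be chosen jointly measurable. Since
$\pi(q(x,\cdot)>M)<2/M$,
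\[
\int q(x,y)\one_{\{q(x,y)>M\}}\pi(dy)\le\omega(2/M)\quad\text{a.e.}
\]
The operator with density $q\one_{\{q\le M\}}$ is Hilbert--Schmidt. By the
Cauchy--Schwarz inequality, the operator with density $q\one_{\{q>M\}}$ maps $w$
to a function whose square is at most $\omega(2/M)Q(w^2)$. Its norm is thus at
most $\omega(2/M)^{1/2}$, and compactness follows on letting $M\to\infty$.

To prove (\ref{poinc}), introduce the sub-Markov kernel
$R=\sum_{k\ge0}2^{-k-1}Q_0Q^k$. It is dominated by $\sum_{k\ge1}2^{-k}Q^k$, and
$\one_UR$ is compact. Put $\rho=R\one_U=Q_0\beta$, where
$\beta=\sum_{k\ge0}2^{-k-1}Q^k\one_U$. As $\tau<\infty$ a.s., $\beta>0$ a.e. For
$\varepsilon>0$,
\[
\rho\ge\varepsilon\big(1-\sup r-\omega(\pi(\beta<\varepsilon))\big)\quad\text{a.e. on }U .
\]
Taking $\varepsilon$ small, we see that $\rho$ is bounded away from $0$ a.e. on
$U$. If $v=\one_Uw$ and $x\in U$, then
$\rho(x)v(x)-Rv(x)=\int_U(w(x)-w(y))R(x,dy)$. By the Cauchy--Schwarz inequality
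and (\ref{kstep}),
\begin{equation}\label{rho}
\|\rho v-\one_URv\|_2^2\ll\cE(w).
\end{equation}
Suppose that (\ref{poinc}) fails. Then there are $w_n\in\cH$ with $\cE(w_n)\to0$
such that $v_n=\one_Uw_n$ has norm $1$. Along a subsequence $\one_URv_n$ converges
in $\Lt$. By (\ref{rho}) so does $\rho v_n$, and hence so does $v_n$. The limit $v$
vanishes on $D$ and satisfies $\|v\|_2=1$ and $\pi(v)=0$. By (\ref{kstep}), for
every $k$,
\[
0=\tfrac12\E\big[\one_U(X_0)\one_U(X_k)(v(X_0)-v(X_k))^2\big]
=\ip{v^2}{Q^k\one_U}-\ip v{Q^kv}.
\]
By the mean ergodic theorem and dominated convergence, the Ces\`aro means of the
right side tend to $\pi(v^2)\pi(U)-\pi(v)^2=\pi(U)>0$. This contradiction proves
(\ref{poinc}).

For (\ref{smooth}), by homogeneity it is enough to bound the left side by
$M_\varepsilon\|g\|_1+\varepsilon\|g\|_2$ when $w\in\cH$ and $\cE(w)\le1$. If
$|w(X_0)|>M$ and $\tau=j$, then $|w(X_j)-w(X_0)|>M/2$ or $|(\one_Uw)(X_j)|>M/2$.
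So by (\ref{kstep}), (\ref{poinc}) and Chebyshev's inequality,
\[
\pi(|w|>M)\le\delta_M:=\inf_{k\ge1}\Big\{\PP(\tau>k)+\frac{4(k+1)(2k^2+C_0)}{M^2}\Big\},
\]
and $\delta_M\to0$ as $M\to\infty$. Splitting according to whether $|w|\le M$, we get
\[
|Q_0w|\le M+\big(\omega(\delta_M)\,Q(w^2)\big)^{1/2}\quad\text{a.e. on }U .
\]
Also $\pi(\one_UQ(w^2))=\E[\one_U(X_0)w(X_1)^2]\le2C_0+4$. Hence
\[
|\ip g{Q_0w}|\le M\|g\|_1+\big((2C_0+4)\,\omega(\delta_M)\big)^{1/2}\|g\|_2,
\]
and it remains to take $M$ large. $\square$

\bigskip
The time spent outside $U$ enters through the functions
\[
h_\lambda(x)=1-\E\big((1+\lambda)^{-\tau}\,|\,X_0=x\big),\qquad
e_\lambda=\one_UQ_0h_\lambda,\qquad \Psi(\lambda)=\lambda\,\pi(h_\lambda).
\]
We have $0\le h_\lambda\le1$ and $h_\lambda=0$ on $U$, so $h_\lambda\in\cH$. By
dominated convergence, $\Psi$ is continuous and $\Psi(\lambda)=o(\lambda)$ as
$\lambda\to0$. The inequalities
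$\lambda\tau/(1+\lambda\tau)\le1-(1+\lambda)^{-\tau}\le\min(\lambda\tau,1)$ give
\begin{equation}\label{psitau}
\tfrac12\lambda^2\,\E\min(\tau,1/\lambda)\le\Psi(\lambda)\le\lambda^2\,\E\min(\tau,1/\lambda).
\end{equation}

\begin{lemma}\label{hit}
For $0<\lambda\le1$, $\varepsilon>0$ and $w\in\cH$,
\begin{gather}
(\lambda+I-Q)h_\lambda=\lambda\one_D-e_\lambda,\qquad N_\lambda(h_\lambda)^2=\Psi(\lambda),\label{h1}\\
\|e_\lambda\|_2^2\le2M_\varepsilon\lambda\Psi(\lambda)^{1/2}+\varepsilon^2\Psi(\lambda),\label{h2}\\
\lambda\|w\|_1\ll\big(\lambda+\Psi(\lambda)^{1/2}\big)N_\lambda(w).\label{h3}
\end{gather}
For $\varphi$ as in Theorem \ref{main} and $t\ge1$,
\begin{equation}\label{h4}
1+\sum_{k=0}^{[t]}\cov(\varphi(X_0),\varphi(X_k))\asymp1+\E\min(\tau,t).
\end{equation}
The implied constants do not depend on $\lambda$, $w$ or $t$.
\end{lemma}

\textbf{Proof.} We omit $\lambda$ from the notation. On $D$, the Markov property
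gives $(1+\lambda)(1-h)=1-Qh$. On $U$ we have $h=0$ and $Qh=Q_0h$. This proves the
first identity in (\ref{h1}). It implies
\begin{equation}\label{dual}
B(h,v)=\lambda\pi(v)\quad\text{for every }v\in\Lt\text{ vanishing on }U,
\end{equation}
and the choice $v=h$ gives the second identity.

Integrating the first identity, we find $\|e\|_1=\lambda\pi(D)-\lambda\pi(h)\le\lambda$.
By (\ref{smooth}),
\[
\|e\|_2^2=\ip e{Q_0h}\le(M_\varepsilon\lambda+\varepsilon\|e\|_2)\Psi^{1/2}
\le M_\varepsilon\lambda\Psi^{1/2}+\tfrac12\varepsilon^2\Psi+\tfrac12\|e\|_2^2,
\]
which is (\ref{h2}).

For $w\in\cH$, (\ref{poinc}) gives $\|\one_Uw\|_1\ll N(w)$ and
$N(\one_Uw)\le\sqrt3\,\|\one_Uw\|_2\ll N(w)$. Hence
$N(\one_D|w|)\le N(\one_Dw)\ll N(w)$. By (\ref{dual}),
$\lambda\|\one_Dw\|_1=B(h,\one_D|w|)\ll\Psi^{1/2}N(w)$, and (\ref{h3}) follows.

For (\ref{h4}), let $\lambda=1/t$ and $\varphi_0=\varphi-\pi(\varphi)$. Let $\nu$ be
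the spectral measure of $\varphi_0$, so that the $k$-th covariance equals
$\int_{-1}^1s^k\nu(ds)$. For $0\le s\le1$, both $\sum_{k=0}^{[t]}s^k$ and
$(\lambda+1-s)^{-1}$ lie between $\frac12\min(t,(1-s)^{-1})$ and
$2\min(t,(1-s)^{-1})$. For $-1\le s<0$, both lie in $[0,1]$. The left side of
(\ref{h4}) is therefore $\asymp1+G$, where
\[
G=\ip{\varphi_0}{(\lambda+I-Q)^{-1}\varphi_0}=\sup_{w\ne0}\frac{\ip{\varphi_0}w^2}{N(w)^2}.
\]
Since $\varphi h=0$, we have $\ip{\varphi_0}h=-\pi(\varphi)\Psi/\lambda$, and so
$G\ge\pi(\varphi)^2\Psi/\lambda^2$. In the other direction,
$\ip{\varphi_0}w=\ip{\varphi_0}{w-\bar w}$, and $N(w-\bar w)\ll N(w)$ because
$|\bar w|\le\pi(U)^{-1/2}\|w\|_2$. Applying (\ref{h3}) to $w-\bar w$ gives
$G\ll1+\Psi/\lambda^2$. Now use (\ref{psitau}). $\square$

\bigskip
We come to the result on triangular arrays. Bounding the Laplace transform of an
additive functional by the norm of a tilted operator is a standard device (see,
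for instance, Lezaud, 1998). Here we obtain matching upper and lower bounds,
which is what gives the necessity in Theorem \ref{main}.

\begin{theorem}\label{array}
Let $v_n$ be bounded Borel functions with $\lambda_n=\pi(v_n)>0$. Assume that
\begin{gather}
\|v_n\|_\infty\to0,\qquad n\|v_n\|_2^2=O(1),\qquad n\|v_n\|_1^2\to0,\label{a1}\\
\sup_D|v_n|=o(\lambda_n),\qquad n\lambda_n\to\infty,\qquad n\Psi(\lambda_n)=O(1).\label{a2}
\end{gather}
Then
\[
\log\E\exp\Big(\sum_{k=1}^n(v_n(X_k)-\lambda_n)\Big)
=\frac n2\,\pi(\gamma v_n^2)+n\Psi(\lambda_n)+o(1).
\]
The same is true if $n$ is restricted to a subsequence.
\end{theorem}

\textbf{Proof.} We write $v,\lambda$ for $v_n,\lambda_n$, and omit $\lambda$ from
$B,N,h,e,\Psi$. All the $o(\cdot)$ and $O(\cdot)$ terms below are uniform in the
test functions. Define
\begin{gather*}
V=v-\lambda,\qquad W=1-\exp(-V),\qquad g=\frac{\one_UW}{1-r},\qquad z=g-h,\\
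J(\psi)=\pi(W\psi^2)-\cE(\psi),\qquad \kappa=\tfrac12\pi(\gamma v^2)+\Psi .
\end{gather*}
Then $0\le\kappa=O(1/n)$ and $\lambda\le\|v\|_1=o(n^{-1/2})$. Since
$\|V\|_\infty\to0$, we have $W=V-(1+o(1))V^2/2$ uniformly. With $\pi(V)=0$,
(\ref{a1}) and (\ref{a2}), this gives
\begin{gather}
\pi(W)=-\tfrac12\pi(v^2)+o(1/n),\quad \|\one_D(W+\lambda)\|_\infty=o(\lambda),\quad
\|\one_UW-v\|_2=o(n^{-1/2}),\label{W}\\
\|g\|_\infty=o(1),\qquad\|g\|_2=O(n^{-1/2}),\qquad\|g\|_1=o(n^{-1/2}).\label{g}
\end{gather}
As $\varepsilon$ is arbitrary in (\ref{h2}), we also have $\|e\|_2=o(n^{-1/2})$.

\medskip
\emph{Step 1: completing the square in $J$.} Since $(I-Q)g=\one_UW-Q_0g$,
(\ref{h1}) shows that
\[
W-(\lambda+I-Q)z=\one_D(W+\lambda)+Q_0g-\lambda g-e .
\]
Take the inner product with $w\in\cH$. Each of the four terms on the right
contributes $o(n^{-1/2})N(w)$. For the first this follows from (\ref{W}) and
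(\ref{h3}), and for the second from (\ref{smooth}) and (\ref{g}). The last two
vanish outside $U$ and have norm $o(n^{-1/2})$, so (\ref{poinc}) applies. Thus
\begin{equation}\label{lin}
\ip Ww=B(z,w)+o(n^{-1/2})N(w),\qquad w\in\cH .
\end{equation}
Next, $J(w)+N(w)^2=\pi((W+\lambda)w^2)$. Using (\ref{poinc}) on $U$ and (\ref{W})
on $D$, we get
\begin{equation}\label{quad}
J(w)=-(1+o(1))N(w)^2,\qquad w\in\cH .
\end{equation}
By (\ref{h1}), $B(h,g)=-\ip eg$, and so
\[
N(z)^2=\lambda\|g\|_2^2+\pi((1-r)g^2)-\ip g{\one_UQ_0g}+2\ip eg+\Psi .
\]
The first and fourth terms are $o(1/n)$. So is the third, because
$\sqrt n\,g\to0$ weakly in $\Lt$ by (\ref{g}) and $\one_UQ_0$ is compact. By
(\ref{W}), the second equals $\pi(v^2/(1-r))+o(1/n)$. Since
$1/(1-r)-1/2=\gamma/2$, we conclude that
\begin{equation}\label{const}
N(z)^2=O(1/n),\qquad \pi(W)+N(z)^2=\kappa+o(1/n).
\end{equation}

For $c\in\R$ and $w\in\cH$ we have the identities
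\begin{gather*}
J(c+w)=c^2\pi(W)+2c\ip Ww+J(w),\\
2cB(z,w)-N(w)^2=c^2N(z)^2-N(w-cz)^2 .
\end{gather*}
Insert (\ref{lin})--(\ref{const}), and use $N(w)\le N(w-cz)+|c|N(z)$ in the error
terms. We obtain a sequence $\varepsilon_n\to0$, independent of $c$ and $w$, such that
\begin{equation}\label{square}
\big|J(c+w)-c^2\kappa+N(w-cz)^2\big|\le\varepsilon_n\big(c^2/n+N(w-cz)^2\big).
\end{equation}

\medskip
\emph{Step 2: the upper bound.} Put $p=\exp(V/2)$, which tends to $1$ uniformly,
and $T\chi=p\,Q(p\chi)$. The operator $T$ is self-adjoint and preserves
positivity. With $S_l=\sum_{k=1}^lV(X_k)$, the Markov property and the definition
of $J$ give
\begin{equation}\label{FK}
\E\exp(S_l)=\ip p{T^{l-1}p},\qquad \ip\chi{T\chi}=\|\chi\|_2^2+J(p\chi).
\end{equation}
Since $|\ip\chi{T\chi}|\le\ip{|\chi|}{T|\chi|}$, it follows that
\[
\|T\|=1+\sup_{\|\psi\|_2=1}\frac{J(\psi)}{\|\psi/p\|_2^2}.
\]
Let $\|\psi\|_2=1$ and $J(\psi)\ge0$. Write $\psi=c+w$ with $c=\bar\psi$ and
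$w\in\cH$, so that $|c|\le\pi(U)^{-1/2}$. By (\ref{square}), $N(w-cz)^2=O(1/n)$,
and hence $N(w)^2=O(1/n)$. Therefore $\|w\|_2^2=O(1/(n\lambda))=o(1)$ and
$|c|\le1+o(1)$. Using (\ref{square}) again, $J(\psi)\le\kappa+o(1/n)$. This bound
is trivial when $J(\psi)<0$. Thus $\|T\|\le1+\kappa+o(1/n)$, and
\[
\E\exp(S_n)\le\|p\|_2^2\,\|T\|^{n-1}\le\exp(n\kappa+o(1)).
\]

\medskip
\emph{Step 3: the lower bound.} Take $\psi=1+z$. Then $\psi=c+w$ with
$c=1+\bar g$ and $w=z-\bar g\in\cH$. Here $\bar g=o(n^{-1/2})$ and
$w-cz=-\bar g(1+z)$, so $N(w-cz)=o(n^{-1/2})$. By (\ref{square}),
$J(\psi)=\kappa+o(1/n)$.

Let $\chi=\psi/p$. As $\psi=1+g$ on $U$ and $\psi=1-h$ on $D$, we have
$0\le\chi\le(1+o(1))p$ for large $n$. Moreover $\|z\|_2^2\le N(z)^2/\lambda\to0$,
so $\|\chi\|_2\to1$. Let $l$ be the odd one of $n$ and $n+1$. We use (\ref{FK}),
the fact that $T$ preserves positivity, and Jensen's inequality for the convex
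function $s^{l-1}$ and the spectral measure of $\chi$ under $T$. They give
\begin{align*}
\E\exp(S_l)&\ge(1-o(1))\ip\chi{T^{l-1}\chi}\\
&\ge(1-o(1))\,\|\chi\|_2^2\Big(1+\frac{J(\psi)}{\|\chi\|_2^2}\Big)^{l-1}
=\exp(n\kappa+o(1)).
\end{align*}
Since $|S_l-S_n|\le\|V\|_\infty\to0$, the proof is complete. $\square$

\section{Proof of Theorem \ref{main} and of its consequences}

Since $b_n\to0$, conditions (\ref{covcond}) and (\ref{taucond}) are equivalent by
(\ref{h4}). We show that (\ref{clt}) is equivalent to (\ref{taucond}).

Put $K_{n,j}(y)=K((x_j-y)/b_n)$. Lemma \ref{bochner} of the Appendix gives
\begin{equation}\label{boch}
\E\hat f_n(x_j)=\frac{\pi(K_{n,j})}{b_n}\to f(x_j),\qquad\|K_{n,j}\|_1\ll b_n,\qquad
\frac{\pi(\gamma K_{n,j}^2)}{b_n}\to\sigma_j^2 .
\end{equation}
By (\ref{parzen}), for every $\delta>0$,
\begin{equation}\label{tail}
\sup_{|y-x_j|\ge\delta}|K_{n,j}(y)|=o(b_n).
\end{equation}
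For $i\ne j$, every $y$ is at distance at least $|x_i-x_j|/2$ from one of $x_i$
and $x_j$. Hence
\begin{equation}\label{cross}
\pi(\gamma|K_{n,i}K_{n,j}|)\le o(b_n)\big(\|K_{n,i}\|_1+\|K_{n,j}\|_1\big)=o(b_n).
\end{equation}

We first remove the random normalization, by checking that (\ref{clt}) is
equivalent to
\begin{equation}\label{clt2}
Z_n\Rightarrow Z:=(\sigma_j\zeta_j)_{1\le j\le m},
\end{equation}
with $\zeta_j$ i.i.d. standard normal. By Slutsky's theorem, it suffices that each
of the two statements implies $\hat f_n(x_j)\to f(x_j)$ in probability. For
(\ref{clt2}) this is clear. Under (\ref{clt}), $\PP(\hat f_n(x_j)>0)\to1$, because
the normal law has no atom at $0$. Consistency then follows from $nb_n\to\infty$
and the inequality $|\sqrt y-\sqrt{y'}|\le|y-y'|/\sqrt y$, applied with
$y=\hat f_n(x_j)$ and $y'=\E\hat f_n(x_j)$.

Fix $\theta\in(0,\infty)^m$ and a bounded sequence $s_n>0$, and let
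\[
v_n=\frac{s_n}{\sqrt{nb_n}}\sum_{j=1}^m\theta_jK_{n,j},\qquad
\mu_n=\frac1{t_n}\sum_{j=1}^m\theta_j\E\hat f_n(x_j)\sim\frac1{t_n}\sum_{j=1}^m\theta_jf(x_j).
\]
Then $\lambda_n=\pi(v_n)=s_n\mu_n$ is positive for large $n$, and
$\sum_{k=1}^n(v_n(X_k)-\lambda_n)=s_n\,\theta\cdot Z_n$. By
(\ref{boch})--(\ref{cross}),
\begin{gather*}
\|v_n\|_\infty\ll(nb_n)^{-1/2},\qquad n\|v_n\|_1^2\ll b_n,\qquad
\sup_D|v_n|=o(s_n/t_n)=o(\lambda_n),\\
n\|v_n\|_2^2\le n\pi(\gamma v_n^2)=s_n^2\sum_{j=1}^m\theta_j^2\sigma_j^2+o(1).
\end{gather*}
So, along any subsequence on which $ns_n\mu_n\to\infty$ and $n\Psi(s_n\mu_n)=O(1)$,
Theorem \ref{array} yields
\begin{equation}\label{key}
\log\E\exp(s_n\,\theta\cdot Z_n)=\frac{s_n^2}2\sum_{j=1}^m\theta_j^2\sigma_j^2+n\Psi(s_n\mu_n)+o(1).
\end{equation}
Also, since $\mu_n\asymp1/t_n$ and $n/t_n^2=b_n$, (\ref{psitau}) gives
\begin{equation}\label{equiv}
n\Psi(\mu_n)\asymp b_n\,\E\min(\tau,t_n).
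\end{equation}

\emph{Sufficiency.} Assume (\ref{taucond}) and take $s_n=1$. We have
$n\mu_n\asymp\sqrt{nb_n}\to\infty$ and $n\Psi(\mu_n)\to0$. By (\ref{key}),
$\E\exp(\theta\cdot Z_n)\to\E\exp(\theta\cdot Z)$ for all
$\theta\in(0,\infty)^m$. Lemma \ref{mgf} of the Appendix gives (\ref{clt2}).

\emph{Necessity.} Assume that (\ref{clt2}) holds and (\ref{taucond}) fails. Take
$\theta=(1,\dots,1)$. By (\ref{equiv}), there is $\varepsilon>0$ such that
$n\Psi(\mu_n)\ge\varepsilon$ along a subsequence, to which we restrict $n$. As
$\Psi$ is continuous and $\Psi(0+)=0$, we can choose $s_n\in(0,1]$ with
\[
n\Psi(s_n\mu_n)=\varepsilon .
\]
Passing to a further subsequence, we may assume $s_n\to s\in[0,1]$. Since
$\Psi(\lambda)=o(\lambda)$, we have $ns_n\mu_n\to\infty$. By (\ref{psitau}),
$n\Psi(2s_n\mu_n)\le8\varepsilon$. Thus (\ref{key}) applies both to $s_n$ and to
$2s_n$. Applied to $2s_n$, it shows that the variables $\exp(s_n\,\theta\cdot Z_n)$
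have bounded second moments. They converge in distribution to
$\exp(s\,\theta\cdot Z)$, so by uniform integrability
\[
\log\E\exp(s_n\,\theta\cdot Z_n)\to\frac{s^2}2\sum_{j=1}^m\sigma_j^2 .
\]
But by (\ref{key}) applied to $s_n$, the limit is
$\frac{s^2}2\sum_j\sigma_j^2+\varepsilon$. This contradiction ends the proof.
$\square$

\bigskip
\textbf{Proof of Corollary \ref{coreta}.} Condition A holds by assumption or by
Lemma \ref{suff}. Let $\varphi$ be smooth with compact support. Writing
$\varphi(x)=\int\varphi'(u)\one_{\{x>u\}}du$, we get Hoeffding's identity
\[
\cov(\varphi(X_0),\varphi(X_k))=\iint\varphi'(u)\varphi'(v)H_k(u,v)\,du\,dv .
\]
The right side is $O(\min(\eta_k,\bar\alpha_k))$, so (\ref{etacond}) implies
(\ref{covcond}) for every such $\varphi$. Since $b_nt_n\to\infty$, the Ces\`aro
means of these covariances tend to $0$ along $[t_n]$. By the mean ergodic theorem,
their limit is the squared norm of the projection of $\varphi-\pi(\varphi)$ on
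$\{g:Qg=g\}$. The functions $\varphi$ are dense in $\Lt$, so the chain is ergodic.
Now apply Theorem \ref{main} with a smooth $\varphi$ supported in $U$ and such that
$\pi(\varphi)>0$. Case (i) is immediate. Case (ii) follows from $t_n\le n$ for
large $n$, and case (iii) from $b_nt_n^{1-a}=(n^{1-a}b_n^{1+a})^{1/2}$. $\square$

\bigskip
\textbf{Proof of Proposition \ref{sharp}.} Let $\pi$ be uniform on $(0,1]$,
$U=(1/2,1)$, and $\ell_i=i^{-a}/2$ for $i\ge1$. Let $\Pi_i$ be the conditional
expectation under $\pi$ given the partition consisting of $(\ell_i,1]$ and the
intervals $(\ell_{p+1},\ell_p]$, $p\ge i$. Each $\Pi_i$ is a Markov operator with a
symmetric density. The partitions get coarser as $i$ grows, so
$\Pi_i\Pi_p=\Pi_{\max(i,p)}$. Let $Y_1,Y_2,\dots$ be i.i.d. positive integers with
$\PP(Y_1\ge i)=1/i$. Put $Y_k^*=\max_{i\le k}Y_i$ and $L_k=\ell_{Y_k^*}$. The
operator $Q=\E\,\Pi_{Y_1}$ defines a stationary reversible chain, and
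$Q^k=\E\,\Pi_{Y_k^*}$.

Hence $(X_0,X_k)$ has a density, which equals the constant $\E(1-L_k)^{-1}\le2$
on $U^2$. In particular Condition A holds with $r=0$. For bounded
$\varphi_1,\varphi_2$ vanishing outside $U$ and $k\ge1$,
\begin{equation}\label{excov}
\cov(\varphi_1(X_0),\varphi_2(X_k))=\pi(\varphi_1)\pi(\varphi_2)\,\E\frac{L_k}{1-L_k}.
\end{equation}
Thus $H_k(u,v)\ge(1-u)(1-v)\E L_k$ on $U^2$. On the other hand, the density of
$\Pi_i$ is at least $1$ on $(\ell_i,1]^2$, a set of area at least $1-2\ell_i$. So
$|\ip{\one_A}{\Pi_i\one_B}-\pi(A)\pi(B)|\le2\ell_i$ for all Borel sets $A$ and $B$.
Since $H_k$ vanishes outside the unit square,
\[
\E L_k/64\le\eta_k\le\alpha_k\le2\,\E L_k .
\]
Now $\PP(Y_k^*\le i)=(1-1/(i+1))^k$ for integers $i\geq 0$. This gives
$\PP(Y_k^*\le k)\ge1/3$ and $\PP(k/Y_k^*\ge u)\le\exp(-u/2)$ for $u>0$. Therefore
$\E L_k\asymp k^{-a}$. As $\alpha_k\to0$, the chain is ergodic. By (\ref{excov}),
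both (\ref{etacond}) and (\ref{covcond}) with $\varphi=\one_U$ are equivalent to
$b_n\sum_{k=1}^{[t_n]}k^{-a}\to0$. Theorem \ref{main} completes the proof. $\square$

\bigskip
\textbf{Proof of Remark \ref{allb}.} If $\E\tau<\infty$, then (\ref{taucond})
always holds. If $\E\tau=\infty$, take
$b_n=\max(n^{-1/2},1/\E\min(\tau,\sqrt n))$. This sequence satisfies
(\ref{parzen}). For large $n$ we have $t_n\ge\sqrt n$, and so
$b_n\E\min(\tau,t_n)\ge1$. $\square$

\bigskip
\textbf{Proof of Theorem \ref{stable}.} The variable $\xi$ is a centered stable
variable totally skewed to the left (Samorodnitsky and Taqqu, 1994, Proposition
1.2.12). Summation by parts and comparison with an integral give, as $\lambda\to0$,
\[
\Psi(\lambda)=\lambda^2\sum_{k\ge1}(1+\lambda)^{-k}\,\PP(\tau\ge k)\sim c\,\Gamma(1-a)\lambda^{1+a}.
\]
Note that $d_n=n^{1/(1+a)}/t_n$. Hence, in the notation of (\ref{key}),
\[
n\Psi(s_n\mu_n)\sim c\,\Gamma(1-a)\Big(s_nd_n\sum_{j=1}^m\theta_jf(x_j)\Big)^{1+a}.
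\]
Take $s_n=1$ in case (i). In case (ii) take $s_n=1/d_n$, so that $s_n\to0$ and
$s_n\sqrt{nb_n}=n^{a/(1+a)}$. In both cases $ns_n\mu_n\to\infty$ and
$n\Psi(s_n\mu_n)=O(1)$. By (\ref{key}), the Laplace transform of $s_nZ_n$ converges
on $(0,\infty)^m$ to that of the stated limit, and Lemma \ref{mgf} applies.
$\square$

\bigskip
The hypothesis of Theorem \ref{stable} is met by the following chain on $(0,1)$,
with $U=(1/2,1)$. From $x\le1/2$ it jumps to a uniform point of $U$ with
probability $x^{1/a}$, and otherwise stays at $x$. From $U$ it jumps to $y\le1/2$
with density $2y^{1/a}$, and otherwise goes to a uniform point of $U$. This chain
is reversible and ergodic for the uniform law, it satisfies Condition A with
$r=0$, and
$\PP(\tau>k)=\int_0^{1/2}(1-x^{1/a})^kdx\sim\Gamma(1+a)k^{-a}$.

\section{Appendix}

\textbf{Bochner's lemma} (Parzen, 1962, Theorem 1A).

\begin{lemma}\label{bochner}
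Let $L$ be a bounded integrable Borel function with $uL(u)\to0$ as
$|u|\to\infty$. If $g$ is Lebesgue integrable and continuous at $x$, then
$b^{-1}\int L((x-y)/b)g(y)dy\to g(x)\int L(u)du$ as $b\downarrow0$.
\end{lemma}

\noindent\textbf{A continuity theorem for Laplace transforms} (for $m=1$, see
Mukherjea et al., 2006).

\begin{lemma}\label{mgf}
Let $Z_n$ and $Z$ be random vectors in $\R^m$ whose Laplace transforms are finite
on $(0,\infty)^m$. If $\E\exp(\theta\cdot Z_n)\to\E\exp(\theta\cdot Z)$ for all
$\theta\in(0,\infty)^m$, then $Z_n\Rightarrow Z$.
\end{lemma}

\textbf{Proof.} Let $\theta_0=(1,\dots,1)$. Multiply the laws of $Z_n$ and $Z$ by
$\exp(\theta_0\cdot y)$ and normalize them. The Laplace transforms of the new laws
converge on $(-1,1)^m$. Convergence of Laplace transforms near the origin implies
weak convergence (Curtiss, 1942, with the Cram\'er--Wold device). Integrating
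$F(y)\exp(-\theta_0\cdot y)$ against the new laws, we get $\E F(Z_n)\to\E F(Z)$ for
every continuous $F$ with compact support. Since the limit is a probability
measure, $Z_n\Rightarrow Z$. $\square$

\begin{thebibliography}{99}\small

\bibitem{AA} Athreya, K.B. and Atuncar, G.S. (1998). Kernel estimation for real-valued Markov chains. \emph{Sankhy\=a Ser. A} 60, 1--17.

\bibitem{BDLR} Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications. \emph{ESAIM Probab. Stat.} 12, 154--172.

\bibitem{BMP} Bosq, D., Merlev\`ede, F. and Peligrad, M. (1999). Asymptotic normality for density kernel estimators in discrete and continuous time. \emph{J. Multivariate Anal.} 68, 78--95.

\bibitem{CGZ} Cattiaux, P., Guillin, A. and Zitt, P.-A. (2013). Poincar\'e inequalities and hitting times. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 95--118.

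\bibitem{CD} Coulon-Prieur, C. and Doukhan, P. (2000). A triangular central limit theorem under a new weak dependence condition. \emph{Statist. Probab. Lett.} 47, 61--68.

\bibitem{Cu} Curtiss, J.H. (1942). A note on the theory of moment generating functions. \emph{Ann. Math. Statist.} 13, 430--433.

\bibitem{DM} Dedecker, J. and Merlev\`ede, F. (2002). Necessary and sufficient conditions for the conditional central limit theorem. \emph{Ann. Probab.} 30, 1044--1081.

\bibitem{EM} El Machkouri, M. (2011). Asymptotic normality of the Parzen--Rosenblatt density estimator for strongly mixing random fields. \emph{Stat. Inference Stoch. Process.} 14, 73--84.

\bibitem{Fe} Feller, W. (1949). Fluctuation theory of recurrent events. \emph{Trans. Amer. Math. Soc.} 67, 98--119.

\bibitem{KT} Karlsen, H.A. and Tj{\o}stheim, D. (2001). Nonparametric estimation in null recurrent time series. \emph{Ann. Statist.} 29, 372--416.

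\bibitem{KV} Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1--19.

\bibitem{Lei} Lei, L. (2006). Large deviations of the kernel density estimator in $L^1(\R^d)$ for reversible Markov processes. \emph{Bernoulli} 12, 65--83.

\bibitem{Lez} Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.} 8, 849--867.

\bibitem{LPS} Longla, M., Peligrad, M. and Sang, H. (2015). On kernel estimators of density for reversible Markov chains. arXiv:1503.05987.

\bibitem{MRS} Mukherjea, A., Rao, M. and Suen, S. (2006). A note on moment generating functions. \emph{Statist. Probab. Lett.} 76, 1185--1189.

\bibitem{Pa} Parzen, E. (1962). On estimation of a probability density function and mode. \emph{Ann. Math. Statist.} 33, 1065--1076.

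\bibitem{Ro} Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. \emph{Ann. Math. Statist.} 27, 832--837.

\bibitem{ST} Samorodnitsky, G. and Taqqu, M.S. (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman and Hall, New York.

\bibitem{SR} Sk\"old, M. and Roberts, G.O. (2003). Density estimation for the Metropolis--Hastings algorithm. \emph{Scand. J. Statist.} 30, 699--718.

\bibitem{WM} Wu, W.B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. \emph{Ann. Statist.} 30, 1441--1459.

\bibitem{Ya} Yakowitz, S. (1989). Nonparametric density and regression estimation for Markov sequences without mixing assumptions. \emph{J. Multivariate Anal.} 30, 124--136.

\end{thebibliography}

\end{document}
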